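# Convergence Rates of Higher Order and a Saturation Result for the Steepest Descent and the Minimal Error Method for Nonlinear Ill-Posed Problems with a Tame Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a range invariance condition and a source condition of order $\frac12$, Neubauer and Scherzer obtained the rate $O(k^{-1/2})$ for the steepest descent and the minimal error method with exact data. We show that the same methods can exploit more smoothness. Suppose that the derivative is Lipschitz continuous and that the nonlinear part of the gradient satisfies a tame estimate of order $\mu\ge\frac12$. Then a source condition of order $\nu\le\mu$ yields the rate $O(k^{-\nu})$ for exact data and $O(\delta^{2\nu/(2\nu+1)})$ under the discrepancy principle. This holds either locally under range invariance or, for $\nu>\frac12$ and a small source norm, without range invariance and without a tangential cone condition. For every $\mu>\frac12$ the restriction $\nu\le\mu$ is sharp. For the parameter estimation problem of Neubauer and Scherzer, with a nonnegative coefficient, a positive state and a right-hand side in $H^1$, the rates $O(k^{-5/8})$ and $O(\delta^{5/9})$ follow from a source condition of order $\frac58$. If the coefficient is bounded, no source condition of higher order guarantees more.

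**Keywords:** *Nonlinear ill-posed problems, steepest descent method, minimal error method, convergence rates, saturation, discrepancy principle*

**AMS subject classification:** 65 J 15, 65 J 20, 47 J 06

## 1. Introduction

We study how fast two gradient methods approach a solution $x^\dagger$ of an ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F$ acts between real Hilbert spaces $X$ and $Y$. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$, and $\delta=0$ is allowed. Let $\mathcal B\subset\mathcal D(F)$ be the closed ball with centre $x^\dagger$ and radius $\rho/2$. Our standing assumptions are that $\mathcal B$ contains the initial guess $x_0$, that $F$ has a Fréchet derivative on $\mathcal B$ with Lipschitz constant $L$, and that $T:=F'(x^\dagger)\neq0$. Both methods have the form

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-F'(x_k)^*r_k,\qquad r_k=F(x_k)-y^\delta . \tag{1.2}$$

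The *steepest descent method* and the *minimal error method* use, respectively,

$$\alpha_k=\frac{\|s_k\|^2}{\|F'(x_k)s_k\|^2}\qquad\text{and}\qquad\alpha_k=\frac{\|r_k\|^2}{\|s_k\|^2}. \tag{1.3}$$

The iteration is terminated by the discrepancy principle,

$$k_*=\inf\{k:\ \|r_k\|\le\tau\delta\}. \tag{1.4}$$

If $\delta=0$ and $k_*<\infty$, we put $x_k=x_{k_*}$ for $k>k_*$.

Scherzer [15] proved convergence of the steepest descent method under the tangential cone condition
$$\|F(x)-F(\tilde x)-F'(x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|\qquad(\eta<\tfrac12).$$
Rates are usually derived from the range invariance condition

$$F'(x)=R_xT,\qquad\|R_x-I\|\le C\|x-x^\dagger\|\qquad(x\in\mathcal B) \tag{1.5}$$

with bounded linear operators $R_x$ on $Y$. Neubauer and Scherzer [14: Theorem 2.3] showed that (1.5), $C\rho\le\frac15$ and $x_0-x^\dagger\in\mathcal R(T^*)$ give $\|x_k-x^\dagger\|=O(k^{-1/2})$ for both methods if $\delta=0$.

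Put $\mathcal A=T^*T$. For Landweber iteration, Hanke, Neubauer and Scherzer [9] obtained the rate $O(\delta^{2\nu/(2\nu+1)})$ from (1.5) if $x_0-x^\dagger=\mathcal A^\nu v$ with small $v$ and $\nu\le\frac12$; a version in Hilbert scales is given in [13]. George and Sabari [5] treated noisy data for modifications of (1.2)–(1.3). Jin [10] proved the rate $O(\delta^{1/2})$ under (1.5) for $\nu=\frac12$ and variable step sizes with a fixed upper bound, and Gao, Lu and Tian [4] obtained this rate for an Anderson-accelerated iteration. Other rates are known if the inverse problem is assumed to be Hölder stable [2]. We know of no result for nonlinear $F$ in which (1.2)–(1.3) profit from a source condition with $\nu>\frac12$. That range is the subject of this paper.

Let $P_\lambda$ be the spectral projection of $\mathcal A$ for $[0,\lambda]$. As in [12], we measure smoothness by spectral tails and use the source condition

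$$|x_0-x^\dagger|_\nu\le E,\qquad\text{where}\quad|h|_\nu=\sup_{\lambda>0}\lambda^{-\nu}\|P_\lambda h\|\quad\text{and}\quad E>0. \tag{1.6}$$

Since $|\mathcal A^\nu v|_\nu\le\|v\|$ and $|T^*w|_{1/2}\le\|w\|$, it is implied by the usual source conditions. Writing $e=x-x^\dagger$, we define

$$g(x)=F'(x)^*(F(x)-y)-\mathcal Ae,\qquad q(x)=\|Te\|+\|e\|^2 . \tag{1.7}$$

Thus $g$ is the nonlinear part of the gradient of $\frac12\|F(x)-y\|^2$. We call the gradient *tame of order* $\mu\ge\frac12$ if, for some constant $K$,

$$|g(x)|_\mu\le K\,q(x)\,|e|_\mu\qquad\text{for all }x\in\mathcal B\text{ with }|e|_\mu<\infty . \tag{1.8}$$

For $\mu=\frac12$ this is a consequence of (1.5), see Lemma 2.3. For $\mu>\frac12$ it is a separate assumption.

In Section 2 we derive from (1.6) and (1.8), with $0<\nu\le\mu$, the rates
$$\|x_k-x^\dagger\|=O(k^{-\nu})\quad(\delta=0),\qquad\|x_{k_*}-x^\dagger\|=O(\delta^{2\nu/(2\nu+1)})\quad(\delta>0).$$
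The second one is the optimal order of the linear theory [3]. We need in addition one of two hypotheses. Either (1.5) holds with $C\rho<\frac47$ and $\tau$ exceeds an explicit bound, or $\nu>\frac12$, $\tau>2$ and $E$ is small. The first alternative contains the theorem of [14] as the case $\nu=\mu=\frac12$, $\delta=0$. In the second, (1.8) replaces (1.5) altogether. No upper bound is imposed on the step sizes.

Section 3 gives lower bounds. They show that the restriction $\nu\le\mu$ is sharp for every $\mu>\frac12$, and that (1.5) alone guarantees no exponent above $\frac12$. In Section 4 we find the exact saturation exponent $\frac58$ for the example of [14], under the hypotheses named in the abstract. We also give an equation for which (1.8) holds with arbitrarily large $\mu$, although the tangential cone condition fails.

## 2. A convergence rate result of higher order

In what follows $x_k$ is generated by either of the two methods, and
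$$e_k=x_k-x^\dagger,\qquad t_k=\sum_{j<k}\alpha_j,\qquad a=\Big(\sup_{x\in\mathcal B}\|F'(x)\|\Big)^{-2}.$$
In this section $c$ denotes positive constants that are independent of $k$, $\lambda$, $\delta$, $y^\delta$ and of the points $x,x_0\in\mathcal B$. Note that $\|F(x)-y\|\le c\,q(x)$.

We begin with the monotonicity argument of [14, 15], in the form needed here.

**Proposition 2.1.** *Let $0\le\eta<\frac12$, $\tau>2\frac{1+\eta}{1-2\eta}$ and $\gamma=1-2\eta-2(1+\eta)/\tau$. Suppose that $x_k\in\mathcal B$, $\|r_k\|>\tau\delta$ and*

$$\|F(x_k)-y-F'(x_k)e_k\|\le\eta(\|r_k\|+\delta),\qquad\|Te_k\|\le\tfrac43(\|r_k\|+\delta). \tag{2.1}$$

*Then $\alpha_k$ is well defined, $x_{k+1}\in\mathcal B$ and*

$$\alpha_k\ge a,\qquad\|Te_k\|\le2\|r_k\|,\qquad\|e_{k+1}\|^2+\gamma\alpha_k\|r_k\|^2\le\|e_k\|^2 . \tag{2.2}$$

*Any $x_k\in\mathcal B$ satisfies (2.1) in each of the following cases:*

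(i) *(1.5) holds with $C\rho<\frac47$, and $\eta=3C\rho/(4-C\rho)$;*

(ii) *$\eta\le\frac13$ and $L\|e_k\|^2\le2\eta(\|r_k\|+\delta)$.*

**Proof.** By (2.1), $\|r_k-F'(x_k)e_k\|\le\frac{1-\gamma}2\|r_k\|$. Hence $-\langle s_k,e_k\rangle\ge\frac{1+\gamma}2\|r_k\|^2>0$, and $s_k\ne0$. From $\|s_k\|^2\le\|F'(x_k)s_k\|\,\|r_k\|$ we see that both step sizes are defined and satisfy $a\le\alpha_k\le\|r_k\|^2/\|s_k\|^2$. Expanding $\|e_k+\alpha_ks_k\|^2$ gives the last inequality in (2.2). The second one follows from $\tau>2$.

Under (1.5), integration of $F'$ along the segment from $x^\dagger$ to $x$ yields

$$\|F(x)-y-Te\|\le\tfrac C2\|e\|\,\|Te\| . \tag{2.3}$$

Therefore $\|Te\|\le\frac4{4-C\rho}\|F(x)-y\|$ and $\|F(x)-y-F'(x)e\|\le\frac34C\rho\|Te\|$, which settles (i). For (ii), note that both $F(x)-y-Te$ and $F(x)-y-F'(x)e$ have norm at most $\frac L2\|e\|^2$. ■

As in [7, 14], the aim is to keep the error bounded in a source norm. For $\nu>\frac12$ and noisy data this norm may be infinite after one step. We therefore work with
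$$\omega(h,\lambda)=\sup_{s\ge1}s^{-\mu}\|P_{s\lambda}h\|\qquad(\lambda>0),$$
a one-sided variant of the frequency envelopes of [16].

Call a function $\chi\ge0$ *moderate* if it is nondecreasing and $\chi(s\lambda)\le s^\mu\chi(\lambda)$ for $s\ge1$. The functions $\omega(h,\cdot)$ and $\lambda^\beta$ $(0\le\beta\le\mu)$ are moderate, and so are their positive linear combinations. If $\chi$ is moderate and $\|P_\lambda h\|\le\chi(\lambda)$ for all $\lambda\ge\lambda_0$, then $\omega(h,\lambda)\le\chi(\lambda)$ for all $\lambda\ge\lambda_0$. We use this without further mention.

The iteration can be written as

$$e_{k+1}=(I-\alpha_k\mathcal A)e_k+\alpha_kd_k,\qquad d_k=F'(x_k)^*(y^\delta-y)-g(x_k). \tag{2.4}$$

With it we associate the moderate functions
$$\psi_k(\lambda)=\omega(e_0,\lambda)+\sum_{j<k}\alpha_j\,\omega(d_j,\lambda).$$
The operators $I-\alpha_k\mathcal A$ need not be contractions. The next lemma compensates for this by (2.2) and by the splitting

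$$\|h\|\le\|P_\lambda h\|+\lambda^{-1/2}\|Th\|, \tag{2.5}$$

which is familiar from the analysis of conjugate gradients [11].

**Lemma 2.2.** *Let (2.2) hold for all indices less than $n$. Then, with $c_0$ depending only on $\gamma$ and $\mu$,*
$$\|e_k\|\le c_0\,\psi_k(1/t_{k+1})\quad(k<n),\qquad\omega(e_k,\lambda)\le c_0\,\psi_k(\lambda)\quad(k\le n,\ \lambda>0).$$

**Proof.** We may assume $e_0\ne0$, so that $\psi_k>0$. Since $\|(I-\alpha\mathcal A)P_\lambda\|\le\exp(\alpha\lambda)$, recursion (2.4) gives

$$\|P_\lambda e_k\|\le\exp(\lambda t_k)\,\psi_k(\lambda). \tag{2.6}$$

Fix $k<n$ and define $\varphi(t)=\|e_j\|$ for $t_j<t\le t_{j+1}$ and $j\le k$. Let $t\in(t_j,t_{j+1}]$ and $t/2\in(t_i,t_{i+1}]$. Then $\sum_{l=i}^j\alpha_l\ge t/2$ and $\gamma\sum_{l=i}^j\alpha_l\|r_l\|^2\le\varphi(t/2)^2$. Hence some $l\in\{i,\dots,j\}$ satisfies
$$\|Te_l\|^2\le\frac8{\gamma t}\,\varphi(t/2)^2 .$$
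We apply (2.5) and (2.6) with $\lambda=M/t$, where $M=32\cdot4^\mu/\gamma$. As $t_l<t$, we obtain
$$\varphi(t)\le\|e_l\|\le M^\mu\exp(M)\,\psi_k(1/t)+2^{-\mu-1}\varphi(t/2).$$
The number $\Phi=\sup\{\varphi(t)/\psi_k(1/t):0<t\le t_{k+1}\}$ is finite, and the last inequality gives $\Phi\le M^\mu\exp(M)+\Phi/2$. This proves the first assertion with $c_0=2M^\mu\exp(M)$.

If $\lambda t_k\le1$, then $\|P_\lambda e_k\|\le c_0\psi_k(\lambda)$ by (2.6). If $\lambda t_k>1$, then
$$\|P_\lambda e_k\|\le\|e_{k-1}\|\le c_0\psi_{k-1}(1/t_k)\le c_0\psi_k(\lambda).$$
Since $\psi_k$ is moderate, the second assertion follows. ■

Next we extend (1.8) to errors that are not smooth. The idea of combining a Lipschitz estimate in a weak norm with a bound in a strong norm comes from nonlinear interpolation [17].

**Lemma 2.3.** *Let $x\in\mathcal B$ and $\lambda>0$. If (1.8) holds, then*

$$\|P_\lambda g(x)\|\le c\,q(x)\,\omega(e,\lambda)+L\lambda^{1/2}\|P_\lambda e\|^2, \tag{2.7}$$

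*and the last term can be dropped if (1.5) holds as well. Condition (1.5) by itself implies*

$$\|P_\lambda g(x)\|\le c\,\lambda^{1/2}\|e\|\,\|Te\| \tag{2.8}$$

*and hence (1.8) with $\mu=\frac12$.*

**Proof.** Put $e''=P_\lambda e$, $e'=e-e''$ and $x'=x^\dagger+e'$. The segment from $x'$ to $x$ stays within distance $\|e\|$ of $x^\dagger$. Moreover, $q(x')\le q(x)$ and $|e'|_\mu\le\lambda^{-\mu}\omega(e,\lambda)$. Thus (1.8) gives $\|P_\lambda g(x')\|\le Kq(x)\,\omega(e,\lambda)$.

With $v=F(x)-F(x')-Te''$ we have $\|v\|\le L\|e\|\,\|e''\|$ and
$$g(x)-g(x')=(F'(x)-F'(x'))^*(F(x)-y)+(F'(x')-T)^*(Te''+v)+T^*v .$$
From $\lambda^{1/2}\|e'\|\le\|Te\|$ and $\|Te''\|\le\lambda^{1/2}\|e''\|$ we get $\|e'\|\,\|Te''\|\le\|Te\|\,\|e''\|$. Hence the first two terms have norm at most $c\,q(x)\|e''\|$. For the third,
$$\|P_\lambda T^*v\|\le L\lambda^{1/2}(\|e'\|+\|e''\|)\|e''\|\le L\|Te\|\,\|e''\|+L\lambda^{1/2}\|e''\|^2 .$$
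Since $\|e''\|\le\omega(e,\lambda)$, this proves (2.7). Under (1.5) we can use instead $\|v\|\le C\|e\|\,\|Te''\|\le2C\|Te\|\,\|e''\|$.

Finally, (1.5) gives $g(x)=T^*\big[(R_x^*-I)(F(x)-y)+F(x)-y-Te\big]$. By (2.3) the bracket has norm at most $c\|e\|\,\|Te\|$. This is (2.8), and it remains to note that $\|e\|\le\|T\|\,|e|_{1/2}$. ■

Sums over the iteration will be estimated on dyadic blocks. Suppose that (2.2) and $\|e_j\|\le Dt_{j+1}^{-\beta}$ hold for $j<n$, where $\beta>0$. Let $\sum^{(t)}$ denote summation over those $j<n$ for which $t\le t_{j+1}<2t$. Then (2.2) and the Cauchy–Schwarz inequality give

$$\sum\nolimits^{(t)}\alpha_j\le2t,\qquad\sum\nolimits^{(t)}\alpha_j\|r_j\|\le cDt^{1/2-\beta},\qquad\sum\nolimits^{(t)}\alpha_jq(x_j)\le c\big(Dt^{1/2-\beta}+D^2t^{1-2\beta}\big). \tag{2.9}$$

The blocks with $t=a,2a,4a,\dots$ cover all indices. We are now in a position to state the main result.

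**Theorem 2.4.** *Let (1.8) hold with $\mu\ge\frac12$, and let (1.6) hold with $0<\nu\le\mu$. Assume one of the following:*

(a) *(1.5) holds with $C\rho<\frac47$, and $\tau>(8+4C\rho)/(4-7C\rho)$;*

(b) *$\nu>\frac12$, $\tau>2$ and $E\le E_0$, where $E_0>0$ is a sufficiently small number depending only on $F,\mathcal B,\mu,\nu,\tau$.*

*Then both methods are well defined up to the index $k_*$ and remain in $\mathcal B$. For $\delta=0$,*

$$\|x_k-x^\dagger\|\le cE\,k^{-\nu}\qquad(k\ge1). \tag{2.10}$$

*For $0<\delta\le Ea^{-\nu-1/2}$,*

$$k_*\le c\,(E/\delta)^{\frac2{2\nu+1}},\qquad\|x_{k_*}-x^\dagger\|\le c\,E^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}} . \tag{2.11}$$

*In case (a) the constant $c$ may depend on $E$. In case (b) it does not, and for $\delta=0$ we also have*

$$\sup_k|e_k|_\nu\le cE,\qquad\sum_{k<k_*}\alpha_kq(x_k)\le cE . \tag{2.12}$$

**Proof.** Put $t_*=(E/\delta)^{2/(2\nu+1)}\ge a$, with $t_*=\infty$ if $\delta=0$. Then $\delta=Et_*^{-\nu-1/2}$. A pair $(k,\lambda)$ with $\lambda>0$ is called *admissible* if $k\le k_*$ and $\max(a,t_k)\le1/\lambda\le t_*$. In both cases we show that (2.1) holds for all $k\le k_*$ and that

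$$\psi_k(\lambda)\le cE\lambda^\nu\qquad\text{for all admissible }(k,\lambda). \tag{2.13}$$

*Case (a).* Here (2.1) follows from Proposition 2.1(i) by induction. By (1.5),
$$\omega\big(F'(x_j)^*(y^\delta-y),\lambda\big)\le c\delta\lambda^{1/2},$$
and admissible pairs satisfy $t_k\delta\lambda^{1/2}\le\delta\lambda^{-1/2}\le E\lambda^\nu$. For such pairs Lemmas 2.2 and 2.3 therefore give

$$\psi_k(\lambda)\le c\lambda^\nu+c\sum_{j<k}\alpha_j\min\big\{\lambda^{1/2}\|e_j\|\,\|Te_j\|,\ q(x_j)\psi_j(\lambda)\big\}. \tag{2.14}$$

Let $H(\beta)$ be the statement that $\psi_k(\lambda)\le c\lambda^\beta$ for all admissible pairs, and let $J=\{j<k_*:t_{j+1}\le t_*\}$. All summation indices in (2.14) belong to $J$. For $j\in J$ the pair $(j,1/t_{j+1})$ is admissible. Hence, by Lemma 2.2, $H(\beta)$ implies $\|e_j\|\le ct_{j+1}^{-\beta}$ on $J$, and (2.9) becomes available. We reach $H(\nu)$ by raising $\beta$ in at most four steps.

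*Step 1: $H(\beta)$ holds if $0<\beta<\frac12$ and $\beta\le\nu$.* With $W_k=\sum_{j<k}\alpha_j\|e_j\|\,\|r_j\|$, estimate (2.14) implies

$$\psi_k(\lambda)\le c\lambda^\nu+c\lambda^{1/2}W_k . \tag{2.15}$$

Put $p=\frac12-\beta$, $U_0=1$, $U_j=\max(1,t_j^{-p}W_j)$ for $j\ge1$, and $\theta_j=\alpha_j/t_{j+1}$. For $j\in J$, Lemma 2.2 and (2.15) give $\|e_j\|\le c\,t_{j+1}^{p-1/2}U_j$. Using $(1-\theta_j)^p\le1-p\theta_j$ and Young's inequality, we find
$$t_{j+1}^{-p}W_{j+1}\le\Big((1-\theta_j)^p+c\,\theta_j^{1/2}\alpha_j^{1/2}\|r_j\|\Big)U_j\le\big(1+c\,\alpha_j\|r_j\|^2\big)U_j .$$
The right-hand side is at least $1$, so it also bounds $U_{j+1}$. Since $\sum\alpha_j\|r_j\|^2\le\|e_0\|^2/\gamma$, the $U_j$ are bounded. Thus $W_k\le ct_k^p\le c\lambda^{-p}$ for admissible pairs, and (2.15) gives $H(\beta)$.

*Step 2: $H(\frac12)$ holds if $\nu\ge\frac12$.* By $H(\frac13)$ and (2.9), the block at $t$ contributes at most $ct^{-1/6}$ to $W_k$. Hence $W_k\le c$, and (2.15) applies again.

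*Step 3: if $\nu>\frac12$, then $H(\beta)$ holds for some $\beta>\frac12$.* The discrete Gronwall inequality turns (2.14) into

$$\psi_k(\lambda)\le c\lambda^\nu\exp\Big(c\sum_{j<k}\alpha_jq(x_j)\Big). \tag{2.16}$$

By $H(\frac12)$ and (2.9), each block contributes a bounded amount to this sum. Consequently there is a constant $b>0$ such that $\psi_j(\lambda)\le c\lambda^\nu t_{j+1}^b$ whenever $j<k$ and $(k,\lambda)$ is admissible. Choose $\theta\in(0,1)$ with $\sigma:=(1-\theta)/2-b\theta>0$. The minimum in (2.14) is at most
$$q(x_j)\big(\lambda^{1/2}\|e_j\|\big)^{1-\theta}\psi_j(\lambda)^\theta\le c\,\lambda^\beta t_{j+1}^{-\sigma}q(x_j),\qquad\beta=\tfrac12+\theta(\nu-\tfrac12).$$
Since $\sum_{j\in J}\alpha_jt_{j+1}^{-\sigma}q(x_j)\le c$ by (2.9), $H(\beta)$ follows.

*Step 4.* With this $\beta>\frac12$, (2.9) shows that $\sum_{j\in J}\alpha_jq(x_j)\le c$. Now (2.16) gives $H(\nu)$.

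*Case (b).* Fix $\eta\in(0,\frac13]$ with $\tau>2\frac{1+\eta}{1-2\eta}$, and let $E\le1$. The constants below do not depend on $E$. For $k\le k_*$ with $t_k\le t_*$ we prove by induction that (2.1) and (2.2) hold for all indices less than $k$ and that

$$\psi_k(\lambda)\le3E\lambda^\nu\qquad(\lambda\ge1/t_*,\ \lambda>0). \tag{2.17}$$

For $k=0$ this follows from (1.6). Assume it for $k$. By Lemma 2.2, $\|P_\lambda e_k\|\le cE\lambda^\nu$ for $\lambda\ge1/t_*$. Let $\sigma=\|Te_k\|+\delta$, so that $\sigma\le cE$. We use (2.5) with $\lambda=(\sigma/E)^{2/(2\nu+1)}\ge1/t_*$, or with $\lambda\to0$ if $\sigma=0$. Because $4\nu/(2\nu+1)\ge1$, this yields
$$\|e_k\|^2\le cE^2(\sigma/E)^{\frac{4\nu}{2\nu+1}}\le cE\sigma\le cE\big(\|r_k\|+2\delta+\tfrac L2\|e_k\|^2\big).$$
For small $E_0$, Proposition 2.1(ii) applies. Thus (2.1) holds at the index $k$, and so does (2.2) if $k<k_*$.

Suppose that $k<k_*$ and $t_{k+1}\le t_*$. For $j\le k$ and $\lambda\ge1/t_*$, Lemma 2.2 gives $\|e_j\|\le cEt_{j+1}^{-\nu}$ and $\omega(e_j,\lambda)\le cE\lambda^\nu$. Hence
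$$\delta\|e_j\|+\lambda^{1/2}\|P_\lambda e_j\|^2\le cE^2\Big(t_*^{-\nu-1/2}t_{j+1}^{-\nu}+\lambda^{1/2}\min(\lambda,1/t_{j+1})^{2\nu}\Big)\le cE^2\lambda^\nu t_{j+1}^{-\nu-1/2}.$$
Writing $F'(x_j)=T+(F'(x_j)-T)$ in (2.4) and using (2.7), we obtain
$$\omega(d_j,\lambda)\le\delta\lambda^{1/2}+cE\lambda^\nu\big(q(x_j)+Et_{j+1}^{-\nu-1/2}\big).$$
Since $\nu>\frac12$, we have $t_*\delta\lambda^{1/2}\le E\lambda^\nu$, and (2.9) gives
$$\sum_{j\le k}\alpha_jq(x_j)\le cE,\qquad\sum_{j\le k}\alpha_jt_{j+1}^{-\nu-1/2}\le c .$$
Therefore $\psi_{k+1}(\lambda)\le(2+cE)E\lambda^\nu$, which closes the induction for small $E_0$. This proves (2.13) and, for $\delta=0$, also (2.12).

If $k<k_*$ and $t_k\le t_*<t_{k+1}$, then Lemma 2.2 and (2.17) give $\|e_k\|^2\le cE^2t_*^{-2\nu}\le cE\delta$. For small $E_0$ this means $L\|e_k\|^2\le2\eta\delta$. By Proposition 2.1(ii) and induction, the errors keep decreasing and (2.1) holds up to $k_*$.

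*Conclusion in both cases.* Lemma 2.2 and (2.13) show that

$$\|e_k\|\le cE\min(t_{k+1},t_*)^{-\nu}\qquad(k<k_*,\ t_k\le t_*). \tag{2.18}$$

Let $\delta=0$. As $t_{k+1}\ge ak$, this is (2.10) for $k<k_*$. If $k_*<\infty$, then $Te_{k_*}=0$ by (2.1). Hence $\|e_{k_*}\|=\|P_\lambda e_{k_*}\|\le cE\lambda^\nu$ for all small $\lambda$, that is, $e_{k_*}=0$.

Let $\delta>0$. Then $k_*<\infty$ by (2.2). Let $n$ be the largest index with $n\le k_*$ and $t_n\le t_*$. If $n<k_*$, then (2.18) and (2.2) give
$$\|e_{k_*}\|\le\|e_n\|\le cEt_*^{-\nu},\qquad\gamma\tau^2\delta^2(t_{k_*}-t_n)\le\|e_n\|^2\le c\,\delta^2t_* .$$
If $n=k_*$, then $\|Te_n\|\le\frac43(\tau+1)\delta$ by (2.1). In this case (2.5) with $\lambda=1/t_*$, Lemma 2.2 and (2.13) again give $\|e_{k_*}\|\le cEt_*^{-\nu}$. In either case $ak_*\le t_{k_*}\le ct_*$, and (2.11) is proved. ■

## 3. A saturation result

In this section (1.8) holds with $\mu>\frac12$, $\tau>2$ is fixed, and

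$$x_0=x^\dagger+\varepsilon h,\qquad0<|h|_\mu<\infty,\qquad h\text{ is not an eigenvector of }\mathcal A . \tag{3.1}$$

For small $\varepsilon>0$, Theorem 2.4(b) applies with $\nu=\mu$ and $E=\varepsilon|h|_\mu$. Unless stated otherwise, the data are exact.

A lower bound in terms of $k$ requires that long steps be excluded. We use Akaike's observation [1] that, for quadratic functionals, the spectral variance of the normalized gradient does not decrease. By (2.12), the perturbations caused by the nonlinearity are summable.

**Lemma 3.1.** *There is $\varepsilon_0>0$, depending on $h$, such that $k_*=\infty$ and $\sup_k\alpha_k<\infty$ whenever $0<\varepsilon\le\varepsilon_0$.*

**Proof.** For the steepest descent method put $p_k=s_k$ and $H_k=F'(x_k)^*F'(x_k)$. For the minimal error method put $p_k=r_k$ and $H_k=F'(x_k)F'(x_k)^*$. For $k<k_*$ let $v_k=p_k/\|p_k\|$. In both cases $1/\alpha_k=\langle H_kv_k,v_k\rangle$. We have
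$$\|r_{k+1}-r_k-\alpha_kF'(x_k)s_k\|\le\tfrac L2\alpha_k^2\|s_k\|^2,\qquad\|F'(x_{k+1})-F'(x_k)\|\le L\alpha_k\|s_k\|$$
and $\|s_k\|\le c\|r_k\|$. It follows that
$$\frac{p_{k+1}}{\alpha_k\|p_k\|}=\frac{v_k}{\alpha_k}-H_kv_k+\zeta_k,\qquad\|\zeta_k\|+\|H_{k+1}-H_k\|\le\sigma_k:=c\big(\alpha_k\|r_k\|+\|r_{k+1}\|\big).$$
By (2.12), $\sum_{k<k_*}\sigma_k\le c\varepsilon$, with $c$ independent of $\varepsilon$.

Define $b(H,v)=\|Hv-\langle Hv,v\rangle v\|$ and $b_k=b(H_k,v_k)$. Since $|h|_\mu<\infty$, we have $h\perp\mathcal N(T)$. Thus (3.1) implies that $\mathcal Ah$ and $Th$ are nonzero and are not eigenvectors of $\mathcal A$ and $TT^*$, respectively. As $\varepsilon\to0$, $p_0/\varepsilon$ tends to $-\mathcal Ah$ or to $Th$. Hence $b_0$ tends to a positive limit.

Suppose that $k<k_*$ and $b_k>\sigma_k$. Then $p_{k+1}\neq0$, so $k+1<k_*$. The unit vector $\tilde v=(v_k/\alpha_k-H_kv_k)/b_k$ is orthogonal to $v_k$, whence
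$$b(H_k,\tilde v)\ge|\langle H_k\tilde v,v_k\rangle|=b_k .$$
Moreover, $\|v_{k+1}-\tilde v\|\le2\sigma_k/b_k$. Since $b$ is Lipschitz continuous on bounded sets,
$$b_{k+1}\ge b_k-c\,\sigma_k(1+1/b_k).$$
For small $\varepsilon$, induction gives $k<k_*$ and $b_k\ge b_0/2$ for all $k$. The bound on $\alpha_k$ follows from $b_k^2\le\|H_kv_k\|^2\le\|H_k\|/\alpha_k$. ■

By (1.8) and (2.12), $\sum_k\alpha_k|g(x_k)|_\mu<\infty$. In particular, $\hat g=\sum_{k\ge0}\alpha_kg(x_k)$ exists in $X$. The next theorem shows that the rate is limited by the smoothness of $e_0-\hat g$, however smooth $e_0$ may be. We write $\asymp$ for two-sided estimates with positive constants, which may depend on $x_0$.

**Theorem 3.2.** *Let (1.8) hold with $\mu>\frac12$, let (3.1) hold with $0<\varepsilon\le\varepsilon_0$, and assume that*

$$\liminf_{\lambda\to0}\lambda^{-\mu}\|P_\lambda(e_0-\hat g)\|>0 . \tag{3.2}$$

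*Then*

$$\|x_k-x^\dagger\|\asymp k^{-\mu}\quad(\delta=0,\ k\ge1),\qquad\sup_{\|y^\delta-y\|\le\delta}\|x_{k_*}-x^\dagger\|\asymp\delta^{\frac{2\mu}{2\mu+1}}\quad(\delta\to0). \tag{3.3}$$

**Proof.** The upper bounds are contained in Theorem 2.4. Summation of (2.4) gives
$$e_k=e_0-\hat g+\sum_{j\ge k}\alpha_jg(x_j)-\mathcal A\sum_{j<k}\alpha_je_j .$$
Together with (2.12) this yields
$$\lambda^{-\mu}\|e_k\|\ge\lambda^{-\mu}\|P_\lambda(e_0-\hat g)\|-\sum_{j\ge k}\alpha_j|g(x_j)|_\mu-c\lambda t_k .$$
Take $\lambda=\theta/t_k$ with a small fixed $\theta>0$. By (3.2), the right-hand side has a positive lower bound for large $k$. Since $t_k\le ck$ by Lemma 3.1 and the errors decrease, the first lower bound follows.

For the second, choose $y^\delta=y$. The iterates are then the exact ones, and $1\le k_*\le c\delta^{-2/(2\mu+1)}$ for small $\delta$. Inserting this into the first lower bound completes the proof. ■

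**Example 3.3.** Let $\mu>\frac12$, and let $X=Y=\ell^2$ with unit vectors $\phi_0,\phi_1,\dots$. Put $x^\dagger=0$, $y=0$ and
$$T\phi_i=2^{-i}\phi_i,\qquad w=\sum_{i\ge0}2^{(1-2\mu)i}\phi_i,\qquad F(x)=Tx+\tfrac12\xi^2w,\quad\xi=\langle x,\phi_0\rangle .$$
Then (1.5) holds with $R_x=I+\xi\langle\cdot,\phi_0\rangle w$, and
$$g(x)=\tfrac12\xi^2\,Tw+\xi\langle F(x),w\rangle\phi_0 .$$
We have $\|P_\lambda Tw\|\asymp\lambda^\mu$ for $\lambda\le1$, and $|\xi|\le\|Tx\|\le|x|_\mu$. Hence (1.8) holds. For $h=\phi_0+\phi_1$ and $\lambda<\frac14$,
$$P_\lambda(e_0-\hat g)=-\tfrac12\Big(\sum_k\alpha_k\langle x_k,\phi_0\rangle^2\Big)P_\lambda Tw ,$$
and the sum is positive. Thus (3.3) holds for small $\varepsilon$, although $e_0\in\mathcal R(\mathcal A^\nu)$ for every $\nu$.

The restriction $\nu\le\mu$ in Theorem 2.4 is therefore sharp. As $\mu$ may be arbitrarily close to $\frac12$, no exponent above $\frac12$ can be derived from (1.5) and (1.6) alone.

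## 4. A parameter estimation problem and a Hammerstein equation

We return to the example of [14: Section 3]. The coefficient $x$ in

$$-\Delta u+xu=f\quad\text{in }\Omega,\qquad u=u_b\quad\text{on }\partial\Omega \tag{4.1}$$

is to be recovered from $F(x)=u(x)$, with $X=Y=L^2(\Omega)$. Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded smooth domain or a rectangular box, and $u_b\in H^2(\Omega)$. We assume

$$f\in H^1(\Omega),\qquad0\le x^\dagger\in L^2(\Omega),\qquad u:=u(x^\dagger)\ge\kappa>0 . \tag{4.2}$$

Let $V=H^2\cap H_0^1$, $A(x)=-\Delta+x:V\to L^2$, $A=A(x^\dagger)$ and $G=A^{-1}$.

We use the following standard facts (see [6, 8]; for a box, elliptic regularity follows by odd reflection).

- The Dirichlet Laplacian has $W^{2,p}$-regularity for $2\le p<\infty$.
- $H^2$ is an algebra, $H^2\subset W^{1,6}$, and multiplication is bounded from $W^{1,4}\times H^1$ to $H^1$.
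- Every $w\in H^1$ satisfies $\|w\|_{L^2(\partial\Omega)}^2\le c\|w\|\,\|w\|_{H^1}$, and its $L^2$-norm on the boundary strip of width $s$ is at most $cs^{1/2}\|w\|_{H^1}$.

For small $\rho$ the inverses $A(x)^{-1}:L^2\to V$ exist and depend Lipschitz continuously on $x\in\mathcal B$. One has $F'(x)h=-A(x)^{-1}(hu(x))$, so the standing assumptions hold. The operators $Th=-G(uh)$ and $T^*w=-uGw$ are isomorphisms from $L^2$ onto $V$.

Let $Q_\lambda$ be the spectral projection of $TT^*$ for $[0,\lambda]$, so that $P_\lambda T^*=T^*Q_\lambda$. The exponent $\frac58$ originates in the following lemma.

**Lemma 4.1.** *Let (4.2) hold. Then $\|h\|_{H^2}\le c|h|_{5/8}$ and $|T^*w|_{5/8}\le c\|w\|_{H^1}$ whenever the right-hand sides are finite. If $w\in H^1$ has a nonzero trace, then*
$$\liminf_{\lambda\to0}\lambda^{-5/8}\|P_\lambda T^*w\|>0 .$$

**Proof.** The element $(P_\lambda-P_{\lambda/2})h$ has the form $T^*v$ with $\|v\|\le c\lambda^{1/8}|h|_{5/8}$. Summing over $\lambda=2^{-i}\|\mathcal A\|$, $i\ge0$, gives the first inequality. The second follows once we show that

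$$\|Q_\lambda w\|\le c\lambda^{1/8}\|w\|_{H^1}. \tag{4.3}$$

We may assume $\lambda\le1$. For $v\in V=\mathcal R(T)$ we have $\|Q_\lambda v\|\le c\lambda^{1/2}\|\Delta v\|$. For $v\in H_0^1$, split the expansion in Dirichlet eigenfunctions of $-\Delta$ at the eigenvalue $\lambda^{-1/2}$. This gives $\|Q_\lambda v\|\le c\lambda^{1/4}\|\nabla v\|$. Now let $s=\lambda^{1/4}$ and $v=w\min(1,\operatorname{dist}(\cdot,\partial\Omega)/s)$. The strip estimate gives $\|w-v\|\le cs^{1/2}\|w\|_{H^1}$ and $\|\nabla v\|\le cs^{-1/2}\|w\|_{H^1}$, and (4.3) follows.

In the rest of the proof the constants depend on $w$, and $\lambda\le1$. The finitely many nonzero elements $w_i=(Q_{2^{i+1}\lambda}-Q_{2^i\lambda})w$, $i\ge0$, belong to $V$ and satisfy $\|w_i\|_{H^2}\le c(2^i\lambda)^{-1/2}\|w_i\|$. By interpolation and (4.3), $\|w_i\|_{H^1}\le c(2^i\lambda)^{-1/8}$. Hence $Q_\lambda w=w-\sum_iw_i$ has the same trace as $w$, and $\|Q_\lambda w\|_{H^1}\le c\lambda^{-1/8}$. The trace inequality now yields $\|Q_\lambda w\|\ge c_1\lambda^{1/8}$ with $c_1>0$. By (4.3), for a sufficiently small fixed $\theta>0$,
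$$\|P_\lambda T^*w\|\ge(\theta\lambda)^{1/2}\big(\|Q_\lambda w\|-\|Q_{\theta\lambda}w\|\big)\ge\tfrac12c_1\theta^{1/2}\lambda^{5/8}.\qquad ■$$

**Theorem 4.2.** *Let (4.2) hold and let $\rho$ be sufficiently small.*

(i) *Condition (1.5) holds with $C\rho<\frac47$, and (1.8) holds with $\mu=\frac58$. In particular, let $v=(x_0-x^\dagger)/u$ belong to $V$, let $Av\in H^1$, and let $\tau$ be as in Theorem 2.4(a). Then both methods satisfy*
$$\|x_k-x^\dagger\|=O(k^{-5/8})\quad(\delta=0),\qquad\|x_{k_*}-x^\dagger\|=O(\delta^{5/9}),\quad k_*=O(\delta^{-8/9})\quad(\delta\to0).$$

(ii) *Let in addition $x^\dagger\in L^\infty$, and let $\tau>2$. For each of the two methods there are initial guesses arbitrarily close to $x^\dagger$, with $x_0-x^\dagger\in\mathcal R(\mathcal A^\nu)$ for all $\nu>0$, such that (3.3) holds with $\mu=\frac58$.*

**Proof.** (i) For $x\in\mathcal B$ put $r=u(x)-u$, $m=r/u$ and $z=A(x)^{-1}r$. These functions belong to $V$, and
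$$Ar=-e(u+r),\qquad Az=r-ez,\qquad\|m\|_{H^2}\le c\|e\|,\qquad\|z\|_{H^2}\le c\|r\| .$$
As in [14], $F'(x)^*=T^*R_x^*$ with $R_x^*w=A\big((1+m)A(x)^{-1}w\big)$. Since
$$R_x^*w-w=A\big(mA(x)^{-1}w\big)-eA(x)^{-1}w,$$
condition (1.5) holds, with $C$ independent of small $\rho$. Furthermore $g(x)=T^*N(x)$, where $N(x)=R_x^*r-Te$. From $Te=r+G(er)$ and the product rule we get

$$N(x)=um^2-(1+m)ez-z\Delta m-G(er)-2\nabla m\cdot\nabla z . \tag{4.4}$$

The equations for $u$ and for $r=mu$ give

$$\Delta m=(1+m)e+\frac{mf-2\nabla u\cdot\nabla m}{u}. \tag{4.5}$$

Let $|e|_{5/8}<\infty$, so that $e\in H^2$ by Lemma 4.1. As $\nabla u,\nabla m\in L^6$, the right-hand side of (4.5) lies in $L^3$. Thus $m\in W^{2,3}$ and $\nabla m\in L^{12}$. The right-hand side then lies in $L^4$, so $m\in W^{2,4}$. A third use of (4.5) shows that $\Delta m\in H^1$. At each stage the norm is bounded by $c\|e\|_{H^2}$, and hence
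$$\|m\|_{W^{2,4}}+\|\Delta m\|_{H^1}\le c\|e\|_{H^2}.$$
In (4.4) we estimate $\|um^2\|_{H^1}\le c\|m\|_{W^{1,\infty}}\|m\|$ and $\|G(er)\|_{H^1}\le c\|e\|_{L^\infty}\|r\|$. For the other three terms we use the multiplication $W^{1,4}\times H^1\to H^1$. This gives

$$\|N(x)\|_{H^1}\le c\|r\|\,\|e\|_{H^2}\le c\,q(x)\,|e|_{5/8}. \tag{4.6}$$

Lemma 4.1 now yields (1.8). It also yields $|e_0|_{5/8}<\infty$, because $e_0=-T^*Av$. The rates follow from Theorem 2.4(a).

(ii) The first four terms in (4.4) have zero trace. Therefore

$$N(x)=-\frac2u\,\nabla r\cdot\nabla z\qquad\text{on }\partial\Omega . \tag{4.7}$$

The operator $\mathcal Ah=uG^2(uh)$ is compact, injective and positivity preserving. Its largest eigenvalue $\lambda_1$ thus has an eigenfunction $\phi\ge0$. The functions $-T\phi=G(u\phi)$ and $-GT\phi$ are nonzero supersolutions for $A$, vanish on $\partial\Omega$, and lie in $W^{2,p}$ for all $p<\infty$. By the strong maximum principle and Hopf's lemma, their outer normal derivatives are negative at all smooth boundary points. Hence the continuous map
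$$B:L^2(\Omega)\to L^1(\partial\Omega),\qquad B(h)=-\frac2u\,\nabla(Th)\cdot\nabla(GTh)\Big|_{\partial\Omega}$$
satisfies $B(\phi)\ne0$.

Let $\tilde\phi$ be an eigenfunction of $\mathcal A$ for another eigenvalue. Put $h=\phi+\theta\tilde\phi$ with $\theta\neq0$, and $x_0=x^\dagger+\varepsilon h$. Then (3.1) holds. For small $\varepsilon$ and exact data, (4.6) and (2.12) show that $w=\sum_k\alpha_kN(x_k)$ converges in $H^1$, and $\hat g=T^*w$. We claim that $w$ has a nonzero trace for suitable $\theta$ and all small $\varepsilon$.

Fix $\theta$ and let $\varepsilon\to0$. For $x=x_0$ we have $r/\varepsilon\to Th$ and $z/\varepsilon\to GTh$ in $H^2$. By (4.7), the trace of $\varepsilon^{-2}N(x_0)$ tends to $B(h)$ in $L^1(\partial\Omega)$. Depending on the method, $\alpha_0$ tends to $\alpha(h)=\|\mathcal Ah\|^2/\|T\mathcal Ah\|^2$ or to $\alpha(h)=\|Th\|^2/\|\mathcal Ah\|^2$. Since $|g(x_0)|_{5/8}=O(\varepsilon^2)$,
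$$\varepsilon^{-1}|e_1|_{5/8}\to\ell(\theta):=|h-\alpha(h)\mathcal Ah|_{5/8}.$$
We apply (2.12) and (4.6) to the iteration started at $x_1$. This gives $\sum_{k\ge1}\alpha_k\|N(x_k)\|_{H^1}\le c|e_1|_{5/8}^2$, with $c$ independent of $\theta$ and $\varepsilon$. Consequently,
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\|w\|_{L^1(\partial\Omega)}\ge a\|B(h)\|_{L^1(\partial\Omega)}-c\,\ell(\theta)^2 .$$
As $\theta\to0$ we have $\alpha(h)\to1/\lambda_1$, $\ell(\theta)\to0$ and $B(h)\to B(\phi)$. The right-hand side is therefore positive for small $\theta\neq0$, which proves the claim.

Since $P_\lambda e_0=0$ for small $\lambda$, Lemma 4.1 gives (3.2), and Theorem 3.2 applies. ■

We close with an equation that is covered by case (b) of Theorem 2.4 but not by (1.5).

**Example 4.3.** Let $S=(1-d^2/d\xi^2)^{-1}$ act on $2\pi$-periodic functions, and let $\|v\|_s=\|S^{-s/2}v\|_{L^2}$ be the norm of the periodic Sobolev space $H^s$. Consider the Hammerstein operator
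$$F:H^1\to L^2,\qquad F(x)=\tfrac12S(x^2),$$
with a smooth, strictly positive solution $x^\dagger$. The derivative $F'(x)h=S(xh)$ is Lipschitz continuous, and $F'(x)^*w=S(xSw)$. Thus $\|Te\|\asymp\|e\|_{-2}$, and $\mathcal A$ maps $H^s$ isomorphically onto $H^{s+6}$. With $r=F(x)-y=S(x^\dagger e+\frac12e^2)$,
$$g(x)=S(e\,Sr)+\tfrac12S\big(x^\dagger S^2(e^2)\big).$$

Let $\mu\in\mathbb N$ and $n=6\mu-1$. We use the product estimate $\|vw\|_s\le c(\|v\|_s\|w\|_1+\|v\|_1\|w\|_s)$ for $s\ge1$, and the interpolation inequality $\|e\|_1\|e\|_{n-3}\le\|e\|_{-2}\|e\|_n$. For $x\in\mathcal B$ they give
$$|g(x)|_\mu\le c\|g(x)\|_{n+2}\le c\big(\|r\|_0\|e\|_n+\|e\|_1\|e\|_{n-4}\big)\le c\,q(x)\|e\|_n .$$
The element $(P_\lambda-P_{\lambda/2})e$ is bounded by $\lambda^\mu|e|_\mu$ in $H^1$ and by $c|e|_\mu$ in $H^{n+2}$. Hence it is bounded by $c\lambda^{1/3}|e|_\mu$ in $H^n$, and dyadic summation gives $\|e\|_n\le c|e|_\mu$. So (1.8) holds for every $\mu\in\mathbb N$. The rates (2.10) and (2.11) are therefore valid for every $\nu>\frac12$, provided that $\tau>2$ and $|x_0-x^\dagger|_\nu$ is small enough.

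On the other hand, take $e=\varepsilon j^{-1}\cos(j\xi)$ with fixed $\varepsilon>0$, and let $j\to\infty$. Then $\|e\|_1\le c\varepsilon$, $\|Te\|=O(j^{-3})$ and $\|S(e^2)\|_0\asymp j^{-2}$. We have
$$F(x)-y=Te+\tfrac12S(e^2),\qquad F(x)-y-F'(x)e=-\tfrac12S(e^2),$$
so the ratio of the norms of these two elements tends to $1$, and (2.3) is violated for every $C$. Hence neither (1.5) nor the tangential cone condition with any $\eta<1$ holds in a ball around $x^\dagger$.

## References

[1] Akaike, H.: *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*. Ann. Inst. Statist. Math. 11 (1959), 1–16.

[2] de Hoop, M. V., Qiu, L. and O. Scherzer: *Local analysis of inverse problems: Hölder stability and iterative reconstruction*. Inverse Problems 28 (2012), 045001.

[3] Engl, H. W., Hanke, M. and A. Neubauer: *Regularization of Inverse Problems*. Dordrecht: Kluwer 1996.

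[4] Gao, J., Lu, X. and L. Tian: *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*. arXiv:2611.33677 (2026).

[5] George, S. and M. Sabari: *Convergence rate results for steepest descent type method for nonlinear ill-posed equations*. Appl. Math. Comput. 294 (2017), 169–179.

[6] Gilbarg, D. and N. S. Trudinger: *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer 2001.

[7] Gilyazov, S. F.: *Iterative solution methods for inconsistent linear equations with nonself-adjoint operators*. Moscow Univ. Comp. Math. and Cyb. 1 (1977), 8–13.

[8] Grisvard, P.: *Elliptic Problems in Nonsmooth Domains*. Boston: Pitman 1985.

[9] Hanke, M., Neubauer, A. and O. Scherzer: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*. Numer. Math. 72 (1995), 21–37.

[10] Jin, Q.: *Convergence rates of Landweber-type methods for inverse problems in Banach spaces*. arXiv:2411.09113 (2024).

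[11] Nemirovskii, A. S.: *The regularizing properties of the adjoint gradient method in ill-posed problems*. USSR Comput. Math. Math. Phys. 26 (1986), no. 2, 7–16.

[12] Neubauer, A.: *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*. SIAM J. Numer. Anal. 34 (1997), 517–527.

[13] Neubauer, A.: *On Landweber iteration for nonlinear ill-posed problems in Hilbert scales*. Numer. Math. 85 (2000), 309–328.

[14] Neubauer, A. and O. Scherzer: *A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems*. Z. Anal. Anwend. 14 (1995), 369–377.

[15] Scherzer, O.: *A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems*. Numer. Funct. Anal. Optim. 17 (1996), 197–214.

[16] Tao, T.: *Global regularity of wave maps I. Small critical Sobolev norm in high dimension*. Internat. Math. Res. Notices (2001), no. 6, 299–328.

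[17] Tartar, L.: *Interpolation non linéaire et régularité*. J. Funct. Anal. 9 (1972), 469–489.
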